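\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hL}{\hat L}
\newcommand{\hF}{\hat F}
\newcommand{\hf}{\hat f}
\newcommand{\tf}{\tilde f}

\title{D2KE without Covering Numbers:\\ An Elementary Proof of the Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured objects such as strings and time series can be turned into vectors by recording their distances to randomly drawn objects. The main guarantee for the D2KE method of Wu, Yen, Xu, Ravikumar and Witbrock says that ridge-penalized learning on these vectors competes with a ball in the associated Reproducing Kernel Hilbert Space (RKHS). In this work, we give a short, self-contained proof of that guarantee, whose only probabilistic tools are the inequalities of Markov and Jensen and the union bound. We control the random features by discarding bad blocks of them, and we show that the ridge penalty pays for the generalization gap of all weight vectors at once. With $n$ samples, $R$ features, an $M$-Lipschitz loss and a ball of radius $C$, the excess risk is $O(MC\sqrt{\log(2/\delta)}\,(n^{-1/2}+R^{-1/2}))$ with probability $1-\delta$. The effective dimension in the original statement disappears, the loss need not be convex, and the distance need not be a metric.
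\end{abstract}

\section{Introduction}

A dissimilarity between structured inputs is often available when a feature representation is not. Wu et al.\ \cite{wu} turn a dissimilarity into a positive-definite kernel and a random-feature estimator. Their analysis culminates in an excess-risk guarantee for this estimator \cite[Claim 1]{wu}, which they contrast with the classical nearest-neighbor rate. Their proof covers the input space, approximates the kernel uniformly, transfers the approximation through the representer theorem, and imports an estimation bound from \cite{zhang}. It also takes the norm of the output to be at most $C$, which the algorithm does not enforce.

One line of research approximates a good predictor instead of the kernel. Rahimi and Recht \cite{rr} obtain a dimension-free rate in this way, for targets with a bounded coefficient function and an estimator with bounded weights. A general RKHS function has only a square-integrable coefficient function. This case has been handled by operator or matrix Bernstein inequalities \cite{bach,rudi,li} and, in the setting of the squared loss, by tuned truncation followed by Bernstein's inequality \cite{ln}.

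Another line of research treats the ridge penalty, under which the weights range over a whole space rather than a ball. For convex losses, stability gives a short proof in expectation \cite{ssss}, but Markov's inequality then costs a factor $1/\delta$. The logarithmic dependence claimed in \cite{wu} takes more work, such as peeling combined with Rademacher bounds \cite{sss}, or moment inequalities for stable algorithms \cite{kz,nn}.

In this paper, we prove the guarantee from two elementary propositions, one about the samples and one about the features. Both are proved in full in Appendix~\ref{app:proofs}, and no result from the papers above is used. Dimension-free rates of this kind are known \cite{rr,bach,li}; our contribution is the simpler proof.

\section{Problem Setup}

We observe i.i.d.\ pairs $(x_i,y_i)$, $i\in[n]$, with inputs in a space $\X$. For a loss $\ell$, write
\[
L(f):=\E\,\ell(f(x),y),\qquad
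\hL(f):=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad
\|f\|_n^2:=\frac1n\sum_{i=1}^n f(x_i)^2 .
\]
The target $f^*$ is any function of finite risk. All functions and choices of minimizers are taken to be measurable.

\begin{assumption}[Lipschitz Loss]\label{as:loss}
For some $M>0$ and every $y$, the function $\ell(\cdot,y):\R\to\R$ is $M$-Lipschitz, and $\ell(0,y)=0$.
\end{assumption}

The Lipschitz condition is that of \cite[Corollary 1]{wu}. The second condition is only a normalization: subtracting $\ell(0,y)$ from the loss changes no minimizer and no difference of population risks. Note that $-\ell$ satisfies the assumption whenever $\ell$ does.

\section{From Distance to Estimator}

Let $p$ be a distribution on a set $\Omega$ of objects, let $d:\X\times\Omega\to[0,\infty)$ be a dissimilarity, and let $\gamma>0$. The D2KE features and kernel are
\[
\phi_\omega(x):=e^{-\gamma d(x,\omega)},\qquad
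k(x,x'):=\E_{\omega\sim p}[\phi_\omega(x)\phi_\omega(x')].
\]
We use only that $|\phi_\omega(x)|\le1$. The estimator is given in Algorithm~\ref{alg}. Its objective is continuous and coercive, so a minimizer exists.

\begin{algorithm}[h]
\caption{The D2KE estimator of \cite{wu}, with penalty $\mu>0$}\label{alg}
\begin{algorithmic}[1]
\STATE Sample $\omega_1,\dots,\omega_R$ i.i.d.\ from $p$, independently of the training data.
\STATE Put $\hat\phi(x):=R^{-1/2}(\phi_{\omega_j}(x))_{j\in[R]}$ and $f_w:=w^\top\hat\phi$ for $w\in\R^R$.
\STATE Take any minimizer $\hat w$ of $\hF(w):=\hL(f_w)+\frac\mu2\|w\|^2$.
\STATE Return $\tf_R:=f_{\hat w}$.
\end{algorithmic}
\end{algorithm}

\textbf{The Original Guarantee.}
Let $\cH$ be the RKHS of $k$ and let $C>0$. Let $f_C$ and $\hf_n$ minimize $L$ and $\hL$, respectively, over $\{f:\|f\|_\cH\le C\}$. As in \cite{wu}, write $\hf_n=\frac1n\sum_i\alpha_ik(x_i,\cdot)$ and let $A$ be a bound on $\|\alpha\|_1/n$. Since $|k|\le1$,
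\begin{equation}\label{eq:A}
\|\hf_n\|_\cH\le\min\{A,C\}.
\end{equation}
Claim 1 of \cite{wu} states that $L(\tf_R)-L(f^*)\le\epsilon$ with probability $1-\delta$ if
\begin{equation}\label{eq:orig}
L(f_C)-L(f^*)\le\epsilon/2,\qquad n\ge c_1C^4/\epsilon^2,\qquad R\ge c_2\,p_{\X,d}/\epsilon^2 .
\end{equation}
Here $p_{\X,d}$ is the growth exponent of the covering numbers of $\X$, and the choice of $\mu$ is left open. Logarithmic factors in $1/\epsilon$ and $1/\delta$ are suppressed, and $M$ and $A$ are treated as constants. Written out, the last condition is \cite[Corollary 1]{wu}
\begin{equation}\label{eq:origR}
R\gtrsim \frac{p_{\X,d}M^2A^2}{\epsilon^2}\log\frac\gamma\epsilon+\frac{M^2A^2}{\epsilon^2}\log\frac1\delta .
\end{equation}

\section{Analysis}

We decompose the excess risk around $\hF(\hat w)$, the optimal value with the penalty included:
\begin{equation}\label{eq:decomp}
\begin{aligned}
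L(\tf_R)-L(f^*)={}&
\underbrace{\hF(\hat w)-\hL(f_C)}_{\text{random features}}
+\underbrace{\big[L(\tf_R)-\hF(\hat w)\big]+\big[\hL(f_C)-L(f_C)\big]}_{\text{estimation}}\\
&+\underbrace{L(f_C)-L(f^*)}_{\text{approximation}} .
\end{aligned}
\end{equation}
The approximation error is small by hypothesis. We take the other two terms in turn.

\textbf{Estimation Error.}
The penalty bounds the generalization gap, up to an additive term that does not depend on the weights. We therefore never need to bound $\|\hat w\|$.

\begin{proposition}\label{prop:gap}
Fix a map $\psi$ from $\X$ to the unit ball of a Euclidean space. Let $\mu,m>0$ and $\tau:=8M^2m/(\mu n)$. Under Assumption~\ref{as:loss}, with probability at least $1-2e^{-m}$,
\[
L(w^\top\psi)\le\hL(w^\top\psi)+\frac\mu2\|w\|^2+\tau\qquad\text{for all }w .
\]
\end{proposition}

Apply this first with $\psi=\hat\phi$, conditionally on the features. Then apply it to the loss $-\ell$ with the one-dimensional map $\psi=f_C/C$ and $w=C$; this is allowed because $|f(x)|\le\|f\|_\cH\sqrt{k(x,x)}\le\|f\|_\cH$. With probability at least $1-4e^{-m}$, we get both
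\begin{equation}\label{eq:est}
L(\tf_R)-\hF(\hat w)\le\tau
\qquad\text{and}\qquad
\hL(f_C)-L(f_C)\le\frac\mu2C^2+\tau .
\end{equation}

\textbf{Random Feature Approximation.}
Since $\hF(\hat w)$ is a minimum, it suffices to exhibit one good weight vector. That vector is free to put zero weight on features that came out badly, so we need no tail bound for the average over all features.

\begin{proposition}\label{prop:blocks}
Fix $x_1,\dots,x_n$, a function $f\in\cH$ of norm $B$, and an integer $m\ge1$. With probability at least $1-2^{-m}$ over the features, some $w\in\R^R$ satisfies
\[
\|w\|\le8B\qquad\text{and}\qquad\|f_w-f\|_n\le8B\sqrt{m/R}.
\]
\end{proposition}

Apply this with $f=\hf_n$, conditionally on the data. We have $\hF(\hat w)\le\hF(w)$ and $\hL(\hf_n)\le\hL(f_C)$, and the Lipschitz condition gives $\hL(f_w)\le\hL(\hf_n)+M\|f_w-\hf_n\|_n$. By \eqref{eq:A}, with probability at least $1-2^{-m}$,
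\begin{equation}\label{eq:rf}
\hF(\hat w)-\hL(f_C)\le32\mu C^2+8M\min\{A,C\}\sqrt{m/R}.
\end{equation}

Adding the bounds gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:loss} hold, let $\delta\in(0,1)$, and put $m:=\lceil\log_2(5/\delta)\rceil$. Run Algorithm~\ref{alg} with $\mu=(M/C)\sqrt{m/n}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
L(\tf_R)-L(f_C)\le49MC\sqrt{\frac mn}+8M\min\{A,C\}\sqrt{\frac mR}.
\end{equation}
In particular, $L(\tf_R)-L(f^*)\le\epsilon$ with probability at least $1-\delta$ whenever
\begin{enumerate}
\item $L(f_C)-L(f^*)\le\epsilon/2$,
\item $n\ge196^2\,M^2C^2m/\epsilon^2$, and
\item $R\ge32^2\,M^2\min\{A,C\}^2\,m/\epsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both \eqref{eq:est} and \eqref{eq:rf} hold except with probability $4e^{-m}+2^{-m}\le\delta$. Insert them into \eqref{eq:decomp} and use $\mu C^2=MC\sqrt{m/n}$ and $\tau=8MC\sqrt{m/n}$ to get \eqref{eq:main}. Under conditions 2 and 3, each term on its right side is at most $\epsilon/4$.
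\end{proof}

\textbf{Relationship to the Original Guarantee.}
The estimator, the conclusion and condition 1 are those of \cite{wu}. Condition 2 has $C^2$ in place of $C^4$, so it follows from \eqref{eq:orig} when $C$ is bounded below, say $C\ge1$. Such a lower bound is implicit in \cite{wu}, since the claim is false as $C\to0$ (Appendix~\ref{app:examples}). Condition 3 needs only the second summand of \eqref{eq:origR}, and the theorem remains useful when no bound $A$ is known. The triangle inequality for $d$ is not used, so the theorem also covers Dynamic Time Warping and the modified Hausdorff distance from the experiments of \cite{wu}.

\textbf{Relationship to Earlier Proofs.}
The plan of comparing the estimator with one sampled predictor is that of Rahimi and Recht \cite{rr}. The closest result to Proposition~\ref{prop:blocks} that we know is \cite[Lemma 4.3]{ln}. The shortest complete proof we can assemble from the literature truncates the coefficient function and applies Bernstein inequalities to the norm and the error of the comparator, as in \cite{ln}. It then uses symmetrization, contraction and McDiarmid's inequality on each ball of weights \cite{bm}, and a union bound over radii. Our proof removes the truncation, the Bernstein and McDiarmid inequalities, and the decomposition into balls. Symmetrization and contraction remain, each reduced to a few lines about a single sample.

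The ingredients have classical sources. The variance computation in Proposition~\ref{prop:blocks} is Maurey's \cite{pisier}, and the blocks are borrowed from the median-of-means method \cite{ny}. Exponential moments of a supremum with a negative quadratic term appear in work on offset Rademacher complexity \cite{lrs,krv}. Inequality \eqref{eq:two} is the exponential case of the contraction principle \cite[Theorem 4.12]{lt}; we derive it by adding a comparison of maxima to the argument for expectations in \cite{mz}. Counting pairings is the usual proof of Khintchine's inequality.

\section{Conclusion and Future Work}

The D2KE guarantee follows from two observations: a comparator may ignore bad blocks of features, and the ridge penalty absorbs the generalization gap. Neither involves the geometry of the input space. That geometry enters only through the approximation error $L(f_C)-L(f^*)$. Bounding this error for concrete distances and distributions $p$ is a natural next step.

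\appendix

\section{Proofs of Propositions \ref{prop:gap} and \ref{prop:blocks}}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:gap}}

\begin{proof}
Put $\eta:=\mu/(8M^2)$. For a Lipschitz function $g$ of $w$, define
\[
\Phi(g):=\sup_w\rho_g(w),\qquad
\rho_g(w):=\exp\Big(\eta\Big[g(w)-\frac{n\mu}2\|w\|^2\Big]\Big).
\]
The functional $\Phi$ is finite, positive and convex in $g$. The supremum can be taken over rational $w$, so it is measurable. Let $h_i(w):=\ell(w^\top\psi(x_i),y_i)$ and $\bar h(w):=\E h_i(w)$. The proposition's inequality fails for some $w$ exactly when $\Phi(\sum_i(\bar h-h_i))>e^m$. By Markov's inequality, it suffices to show that $\E\,\Phi(\sum_i(\bar h-h_i))\le2$.

\emph{Step 1: a two-point inequality.}
Suppose that $h$ and $u$ are Lipschitz, vanish at $0$, and satisfy $|h(v)-h(w)|\le|u(v)-u(w)|$ for all $v,w$. In particular $|h|\le|u|$. We claim that
\begin{equation}\label{eq:two}
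\Phi(g+h)+\Phi(g-h)\le\Phi(g+u)+\Phi(g-u).
\end{equation}
Write $b_\pm:=\Phi(g\pm h)$ and $c_\pm:=\Phi(g\pm u)$. Then
\[
\max\{b_+,b_-\}=\sup_w\rho_g(w)e^{\eta|h(w)|},\qquad
b_+b_-=\sup_{v,w}\rho_g(v)\rho_g(w)e^{\eta|h(v)-h(w)|},
\]
where the second identity uses the symmetry between $v$ and $w$. Neither expression decreases when $h$ is replaced by $u$. With $T:=\max\{c_+,c_-\}$, we thus have $(T-b_+)(T-b_-)\ge0$, and so
\[
b_++b_-\le T+\frac{b_+b_-}T\le T+\frac{c_+c_-}T=c_++c_- .
\]

\emph{Step 2: replacing each loss by a linear function.}
Let $u_i(w):=Mw^\top\psi(x_i)$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. For fixed $g$, convexity, Jensen's inequality and \eqref{eq:two} give, in this order,
\begin{align*}
\E\,\Phi(g+\bar h-h_i)
&\le\tfrac12\Phi(g+2\bar h)+\tfrac12\E\,\Phi(g-2h_i)\\
&\le\tfrac12\E\big[\Phi(g+2h_i)+\Phi(g-2h_i)\big]
\le\E\,\Phi(g+2\sigma_iu_i).
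\end{align*}
Use this for $i=1,\dots,n$, conditionally on $g=\sum_{j<i}2\sigma_ju_j+\sum_{j>i}(\bar h-h_j)$, which is independent of $(x_i,y_i,\sigma_i)$. With $S:=\sum_i\sigma_i\psi(x_i)$, we obtain
\[
\E\,\Phi\Big(\sum_i(\bar h-h_i)\Big)
\le\E\exp\Big(\eta\sup_w\Big[2Mw^\top S-\frac{n\mu}2\|w\|^2\Big]\Big)
=\E\exp\frac{\|S\|^2}{4n}.
\]

\emph{Step 3: counting pairings.}
Expand $\|S\|^{2q}$ as a sum over $(i_1,\dots,i_{2q})\in[n]^{2q}$. Each term is $\sigma_{i_1}\cdots\sigma_{i_{2q}}$ times a product of inner products, and has absolute value at most $1$. Its mean is zero unless the $2q$ positions can be split into pairs carrying equal indices. There are $1\cdot3\cdots(2q-1)\le2^qq!$ pairings, each with $n^q$ choices of indices. Hence $\E\|S\|^{2q}\le(2n)^qq!$, and
\[
\E\exp\frac{\|S\|^2}{4n}\le\sum_{q\ge0}2^{-q}=2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:blocks}}

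\begin{proof}
There is a coefficient function $a\in L^2(p)$ with
\begin{equation}\label{eq:coef}
f(x)=\E_\omega[a(\omega)\phi_\omega(x)]\quad\text{for all }x,\qquad \E_\omega\,a(\omega)^2=B^2 .
\end{equation}
Indeed, for a finite sum $f=\sum_l\beta_lk(z_l,\cdot)$, take $a(\omega)=\sum_l\beta_l\phi_\omega(z_l)$. This linear isometry extends to $\cH$ by continuity.

If $B=0$ or $R<2m$, then $w=0$ works, since $|f|\le B$. Otherwise, fix $2m$ disjoint blocks $J\subseteq[R]$, each of size $r:=\lfloor R/(2m)\rfloor\ge R/(4m)$, and set
\[
g_J:=\frac1r\sum_{j\in J}a(\omega_j)\phi_{\omega_j},\qquad
Q_J:=r\|g_J-f\|_n^2+\frac1r\sum_{j\in J}a(\omega_j)^2 .
\]
By \eqref{eq:coef}, $g_J(x)$ has mean $f(x)$ and variance at most $B^2/r$, so $\E Q_J\le2B^2$. Call $J$ \emph{bad} if $Q_J>16B^2$. The blocks are independent, and by Markov's inequality each is bad with probability at most $1/8$. The probability that at least $m$ are bad is therefore at most $\binom{2m}m8^{-m}\le2^{-m}$.

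Outside this event, choose $m$ blocks that are not bad. Put $w_j:=\sqrt R\,a(\omega_j)/(mr)$ on these blocks and $w_j:=0$ elsewhere. Then $f_w$ is the average of the chosen $g_J$, so
\[
\|f_w-f\|_n\le\frac{4B}{\sqrt r}\le8B\sqrt{\frac mR},\qquad
\|w\|^2\le\frac R{(mr)^2}\cdot16B^2mr\le64B^2.\qedhere
\]
\end{proof}

\section{Necessity of the Conditions on the Constants}\label{app:examples}

The two examples below are not part of the proof. They show that our reading of the constants in \eqref{eq:orig} is forced. Both use $\X=\Omega=[0,1]$ with the usual distance, so that $p_{\X,d}=1$, together with $\gamma=\log2$ and the absolute loss.

\textbf{Small Radius.}
Let every input and every $\omega$ equal $0$. Let $y=C$ with probability $3/4$ and $y=-C$ otherwise. Then $f^*=f_C=C\phi_0$ is optimal and has risk $C/2$. Take $\epsilon=C/4$ and $\delta=1/8$. Since $C^4/\epsilon^2=16C^2$, condition \eqref{eq:orig} allows $n=1$ for small $C$, even with logarithmic factors. With probability $1/4$ the one label is $-C$. In that case $\tf_R(0)\le0$ for every $\mu$ and $R$, so the risk is at least $C$ and the excess risk exceeds $\epsilon$. Thus \eqref{eq:orig} presupposes a lower bound on $C$.

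\textbf{A Rare Feature.}
For $1\le m\le R$, let $\omega=1$ with probability $\theta:=m/(2R)$ and $\omega=0$ otherwise. Let $x$ be uniform on $\{0,1\}$ and let $y=f^*(x)$, where $f^*:=b\phi_1$ and $b:=C\sqrt\theta$. The functions $\omega\mapsto\phi_\omega(0)$ and $\omega\mapsto\phi_\omega(1)$ span $L^2(p)$. So \eqref{eq:coef}, with $a(0)=0$ and $a(1)=C/\sqrt\theta$, shows that $f^*\in\cH$ has norm $C$. With probability $(1-\theta)^R\ge4^{-\theta R}=2^{-m}$, all the $\omega_j$ equal $0$. The output is then $s\phi_0$ for some $s$, and its excess risk is
\[
\frac12\Big|s-\frac b2\Big|+\frac12\Big|\frac s2-b\Big|\ge\frac{3b}8\ge\frac C4\sqrt{\frac mR}.
\]
Hence $c_2$ cannot be independent of both $A$ and $C$, and the order $MC\sqrt{m/R}$ of the random-feature error cannot be improved.

\end{document}
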